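# Designing Optimal Fee Rebates in Blockchains When Fake Bids and Overbids Carry a Future Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Blockchains sell scarce block space through Transaction Fee Mechanisms (TFMs). Damle, Padala and Gujar proposed lowering fees by returning VCG payments as rebates. Their mechanisms are truthful only for users already in the block, and the miner gains by inserting fake bids. They left open whether a future cost on unconfirmed transactions can help.

We answer this in the model of Chung and Shi, where an unconfirmed fake bid or overbid costs $\gamma$ times its excess over the true value. Players are myopic and do not collude, transactions have equal size, and fees may be burned. Suppose a block holds $n$ transactions, confirms the $k$ highest bids, and includes the next bid to set the price. Among individually rational mechanisms that are incentive compatible for all users and for the miner, the largest fraction of VCG payments that can be returned in the worst case is exactly
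$$\min\Big\{1,\ \frac{\gamma(k+1)}{k},\ \frac{\gamma(n-k-1)}{k}\Big\}.$$
The upper bound covers non-linear, randomized and non-anonymous rebates. The matching mechanism uses linear on-chain payments and an inclusion lottery run by the miner. We also find the exact trade-off with miner revenue, and the limiting average-case optimum for large i.i.d. thin-tailed mempools. Finally, if efficiency is not required and $0<\gamma\le 1/e$, the best worst-case share of the optimal welfare that users can keep is $1/(\ln\frac1\gamma-\ln\ln\frac1\gamma+O(1))$.

## 1 Introduction

A public blockchain confirms a limited number of transactions per block. *Users* attach bids to their transactions, and a *miner* builds the block from the pending transactions, called the *mempool*. Fees serve to identify the most valuable transactions, but they can consume almost all of that value.

**Transaction Fee Redistribution Mechanism (TFRM).** Damle, Padala and Gujar [4] proposed charging VCG payments and returning as much as possible. A block includes $n$ transactions and confirms the highest $k$. They prove two impossibility results. Anonymous rebates paid only to confirmed users guarantee nothing. Linear rebates that never put the miner in deficit also guarantee nothing once the miner inserts fake bids.

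Their mechanism R-TFRM returns a $k/n$ fraction of the payments, but an honest miner loses money whenever the $k$-th bid exceeds the next one. Its randomized variant removes this loss in expectation, with a rebate probability that vanishes in the worst case. Both mechanisms are truthful only for included users, and in both the miner profits from fake bids.

**Our Goal.** A footnote in [4, Section 4] suggests assigning a future cost to unconfirmed transactions, as in Chung and Shi [3], and leaves the analysis open. The rationale is that a posted bid cannot be withdrawn and may be charged in a later block. We determine how much redistribution this cost permits under four requirements: Allocative Efficiency (AE), Individual Rationality (IR) for both sides, User Incentive Compatibility (UIC) for the entire mempool, and Miner Incentive Compatibility (MIC).

**Future Costs: Challenges.** Two obstacles remain even when lying is costly.

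*Miner IC:* The miner can replace any recipient of money by a fake with the same bid. The future cost of that fake therefore caps what the recipient can receive.

*User IC:* A small overbid has only a small future cost. A user's expected rebate therefore cannot jump at the bid where it enters the block. Yet at most $n$ users can be paid, however many have almost equal values.

**Our Contributions.** We assume myopic, non-colluding players and equal-size transactions. Unlike [4], we allow fees to be burned. Let $\gamma\in[0,1]$ be the future-cost parameter. Suppose the miner must earn at least $\nu$ times the VCG price, where $0\le\nu\le\gamma$, and put
$$W=\min\{k-\nu,\ (\gamma-\nu)(k+1),\ \gamma(n-k-1)\},\qquad A=\min\{k-\nu,\ \gamma(n-k-1)\}.\tag{1}$$

1. **Limits on Redistribution.** No TFRM satisfying IR, UIC and MIC returns more than a $W/k$ fraction in the worst case (Theorem 1). For i.i.d. thin-tailed values and a growing mempool, none returns more than $A/k$ on average in the limit, even if it knows the distribution (Theorem 2). If it is anonymous and its inclusion rule is deterministic, it guarantees nothing (Theorem 3).

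2. **Floor TFRM (F-TFRM).** We construct a prior-free family satisfying AE, IR, UIC and MIC (Theorem 4). One member attains the worst-case bound, and for $\nu<\gamma$ another attains the average-case bound (Theorem 5). Thus $n=2k+2$ slots suffice for the best worst-case guarantee. Zero net fees are possible exactly when $\gamma\min\{k+1,n-k-1\}\ge k$.

3. **Beyond Allocative Efficiency.** Under AE, users keep at most a $2\gamma$ share of the optimal welfare in the worst case. Without AE, and for $0<\gamma\le1/e$, the best share is $1/(\ln\frac1\gamma-\ln\ln\frac1\gamma+O(1))$, uniformly in $n$ and $k$ (Theorem 6).

## 2 Related Work

**Transaction Fee Mechanism (TFM).** Roughgarden [16] formalized the incentive properties of TFMs. Chung and Shi [3] introduced the $\gamma$-strict utility that we use. Their burning second-price auction also resists miner-user collusion, but it pays no rebates and confirms few transactions when $\gamma$ is small. We borrow their idea of limiting the miner's revenue to the future cost of faking the price. Shi et al. [17] redistribute the surplus of an automated market maker to the wider community, assuming censorship resilience and uncongested blocks.

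**Redistribution Mechanism (RM).** With costless misreporting, efficiency and truthfulness conflict with exact budget balance [5]. Bailey [1] and Cavallo [2] return part of the VCG revenue. Guo and Conitzer [6] and Moulin [10] find worst-case optimal rebates for identical items. These works assume a trusted auctioneer who can pay every bidder. Sybil-proof allocation and rebates are studied in [9, 13]. The closest work to ours is [4].

**Costly Lies and Money Burning.** Mylovanov and Zapechelnyuk [12] and Perez-Richet and Skreta [14] use limited penalties or falsification costs to allocate goods without transfers. The principle that a reward may grow no faster than the cost of lying comes from this literature. When $m$ bidders cannot be paid and lying is free, Hartline and Roughgarden [7] show that the bidders can keep a $\Theta(1/(1+\log(m/k)))$ share of the welfare. Section 6 adapts their exponential instance and their lotteries among the highest bids.

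To our knowledge, no earlier efficient finite-block TFM combines IR, UIC and MIC with a positive worst-case rebate.

## 3 Preliminaries

We now give the model, the incentive properties and the measures of redistribution.

**TFM Model.** Fix $k\ge1$, $n\ge k+2$ and $\gamma\in[0,1]$. A mempool is a vector $\mathbf b\in\mathbb R_{\ge0}^m$ of arbitrary finite length $m$. Let $b_{(j)}$ be its $j$-th largest entry, with $b_{(j)}=0$ for $j>m$. The VCG price is $t=t(\mathbf b)=b_{(k+1)}$, and the optimal welfare is $\mathrm{OPT}(\mathbf b)=\sum_{j\le k}b_{(j)}$. We write $z^+=\max\{z,0\}$.

**Definition 1 (TFM).** A TFM has two measurable, possibly randomized parts.

- The *inclusion rule* is run by the miner. It outputs a block, which is a list of at most $n$ bids, possibly with extra data.
- The *on-chain rules* see the block, but not who owns its bids. They confirm at most $k$ bids, charge each included bid a possibly negative payment, and pay the miner.

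Excluded bids pay and receive nothing.

With an honest miner, let $x_i(\mathbf b)$ be user $i$'s confirmation probability, $p_i(\mathbf b)$ its expected payment, and $\mu(\mathbf b)$ the miner's expected revenue. The truthful utility is $U_i(\mathbf b)=b_ix_i(\mathbf b)-p_i(\mathbf b)$.

**Utility Model.** We use $\gamma$-strict utility [3], extended to negative payments. A transaction with value $v$, bid $w$ and payment $p$ gives its owner
$$v-p\quad\text{if confirmed},\qquad -p-\gamma(w-v)^+\quad\text{otherwise}.$$
Each user has one real transaction. Any further transaction created by a user or by the miner is *fake* and has value $0$. Utilities add over transactions, and the miner also receives its revenue.

### 3.1 TFMs: Desirable Properties

**Definition 2 (IR).** A TFM is IR if the following hold in every outcome. A confirmed bid pays at most its amount, and an unconfirmed bid pays at most $0$. The miner's revenue lies between $0$ and the sum of the payments. The remainder is burned.

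IR implies
$$U_i(\mathbf b)\ge0\qquad\text{and}\qquad\sum_iU_i(\mathbf b)\le\mathrm{OPT}(\mathbf b).\tag{2}$$

**Definition 3 (UIC and MIC).** A TFM is UIC if, with an honest miner and for all bids of the others, no user can raise its expected utility by changing its bid and adding any number of fakes. It is MIC if, for every mempool, the miner cannot raise its expected utility by building any other block from real and fake bids.

We call a TFM *admissible* if it is IR, UIC and MIC. It has *miner rate* $\nu\ge0$ if $\mu(\mathbf b)\ge\nu\,t(\mathbf b)$ for all $\mathbf b$. Rate $0$ imposes no extra condition.

**Definition 4 (AE and TFRM).** A TFM is AE if its confirmed bids always sum to $\mathrm{OPT}(\mathbf b)$. A TFRM is an AE mechanism that always includes the $\min\{m,k+1\}$ highest bids.

Thus the price-setting bid is on chain, as in [4]. The other $n-k-1$ slots may be filled in any way.

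### 3.2 Redistribution Index

In an AE mechanism, user $i$'s expected *rebate* is its utility in excess of its VCG utility, $r_i=U_i-(b_i-t)^+$. The total rebate is
$$R(\mathbf b)=\sum_ir_i=kt-\sum_ip_i(\mathbf b).$$

**Definition 5 (Redistribution Index [4, 6]).** The worst-case and average-case indices are
$$e_{\mathsf{wc}}=\inf_{\mathbf b:\,t>0}\frac{R(\mathbf b)}{kt},\qquad e_{\mathsf{avg}}(F,m)=\mathbb E_{\mathbf b\sim F^m}\Big[\frac{R(\mathbf b)}{kt}\Big].$$

Here $m>k$, and $F$ is an atomless distribution on $(0,\infty)$. Let $Q(u)=F^{-1}(1-u)$. We call $F$ *thin-tailed* if $Q(cu)/Q(u)\to1$ as $u\to0$, for every $c>0$. Examples are bounded, exponential, half-normal and log-normal distributions.

Write $b_i=Q(u_i)$ with independent uniform $u_i$. The $j$-th smallest $u_i$, multiplied by $m$, converges in law to a Gamma variable. Hence, for thin-tailed $F$ and fixed $j$ and $c>0$,
$$b_{(j)}/Q(c/m)\to1\quad\text{in probability as }m\to\infty.\tag{3}$$

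## 4 TFRMs with Future Costs: Limits on the Redistribution Index

We first turn the two challenges into inequalities. Let $y_i(\mathbf b)$ be the probability that bid $i$ is included but not confirmed. Appendix A contains the full proofs for this section.

**Claim 1.** *Every admissible TFM satisfies $-p_i(\mathbf b)\le\gamma b_i\,y_i(\mathbf b)$. In particular, $U_i(\mathbf b)\le b_i$.*

**Claim 2.** *In an admissible TFM, fix all bids other than $i$'s. For $0\le v<w$,*
$$0\le U_i(w)-U_i(v)\le(w-v)\big(\gamma+(1-\gamma)x_i(w)\big)\le w-v.$$

**Worst-case Rebate.** The three terms of $W$ come from the budget, a nearly empty mempool and a crowded mempool.

**Theorem 1.** *Every admissible TFRM with miner rate $\nu$ has $\nu\le\gamma$ and $e_{\mathsf{wc}}\le W/k$. For admissible AE mechanisms that may omit the price-setting bid, the same holds with $n-k$ in place of $n-k-1$.*

*Proof Sketch.* IR leaves at most $(k-\nu)t$ for rebates. With only $k+1$ equal bids, each could be a fake added to create a price, so each gets at most $(\gamma-\nu)t$. With very many almost equal bids, Claim 2 forces the rebates of the top $k+1$ users to vanish on some profile. Claim 1 limits each remaining slot to $\gamma t$. ∎

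**Average-case Rebate.** The first and third limits persist on typical large mempools.

**Theorem 2.** *Let $F$ be thin-tailed. For each $m$, choose an admissible TFRM with miner rate $\nu$, possibly depending on $F$ and $m$. Then $\limsup_{m\to\infty}e_{\mathsf{avg}}(F,m)\le A/k$.*

**Need for Random Inclusion.** Call a TFM *anonymous* if, whenever all bids are distinct, $U_i$ depends only on $b_i$ and the set of other bids. The mechanisms of [4] include the $n$ highest bids. The next result shows that we must depart from this rule.

**Theorem 3.** *An anonymous admissible TFRM with a deterministic inclusion rule cannot have $e_{\mathsf{wc}}>0$, even if its on-chain rules are randomized.*

*Proof Sketch.* By Ramsey's theorem, there are $n+1$ almost equal bids at which either everyone has positive utility or everyone has almost none. The first case does not fit in a block. ∎

## 5 F-TFRM: An Optimal TFRM with Future Costs

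F-TFRM computes a *floor* $\theta\le t$ from the mempool. In expectation, each user receives a fixed fraction of the part of its bid between $\theta$ and $t$. A lottery concentrates these rebates on a few bids. The lottery is chosen so that the blockchain, which never sees $\theta$, can estimate it without bias.

The parameters are an integer $\ell$ and reals $D,\beta,\nu$. With $a=\beta\ell/D$, we require
$$1\le\ell\le n-k-1,\quad D\ge\max\{\ell,k+1\},\quad 0\le\beta\le\gamma,\quad 0\le\nu\le\min\{\gamma-a,\ k-\beta\ell\}.\tag{4}$$

> **Figure 1: F-TFRM.**
>
> 1. *Inclusion Rule.* Sort the mempool, breaking ties by index, and include its first $\min\{m,k+1\}$ bids. Let $\theta\ge0$ solve
> $$\sum_{j>k+1}(b_{(j)}-\theta)^+=D\theta.\tag{5}$$
> Include at most $\ell$ further bids, so that each rank $j>k+1$ is included with probability
> $$\pi_j=\frac{\ell}{D}\Big(1-\frac{\theta}{b_{(j)}}\Big)^+,$$
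> where $\pi_j=0$ for a zero bid. List the block in sorted order.
> 2. *Confirmation Rule.* Sort the block, breaking ties by position, and ignore all bids after the first $k+1+\ell$. If there are at most $k$ bids, confirm them all with no transfers. Otherwise confirm the first $k$ and continue.
> 3. *Payment Rule.* Let $t_B$ be the block's $(k+1)$-st bid. Call the later bids *lottery bids*, and let $T$ be their sum. Put $\rho=\beta(\ell t_B-T)/D$. Each confirmed bid pays $t_B-\rho$. The price-setting bid receives $\rho$. A lottery bid $z$ receives $\beta z$.
> 4. *Miner Revenue Rule.* The miner receives $\nu t_B$. The remainder is burned.

Any probabilities that sum to at most an integer $\ell$ can be realized with at most $\ell$ selections by systematic sampling [8]. Place half-open intervals of these lengths end to end, draw $u$ uniformly from $[0,1)$, and select the intervals that meet $u+\mathbb Z$.

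The proofs for this section are in Appendix B.

**Claim 3.** *Equation (5) has a unique solution, and $0\le\theta\le t$. Adding a bid does not lower $\theta$. Raising one bid by $\delta$ raises $\theta$ by an amount in $[0,\delta]$. Moreover, $\pi_j\le1$, $\sum_j\pi_j\le\ell$ and $\mathbb E[T]=\ell\theta$.*

**Claim 4.** *With an honest miner, a confirmed bid pays $(1-a)t+a\theta$ in expectation, and an unconfirmed bid $z$ receives $a(z-\theta)^+$ in expectation. Hence*
$$R(\mathbf b)=a(k+1)(t-\theta)+\beta\ell\theta.\tag{6}$$

**Theorem 4.** *Under (4), F-TFRM is an admissible TFRM with miner rate $\nu$.*

*Proof Sketch.* An unconfirmed user's expected rebate grows with its bid at a rate between $0$ and $a\le\gamma$. A user's fakes can only raise $t$ and $\theta$, and they earn no more than their future cost. To raise the price, the miner must own one of the top $k+1$ bids. This costs it at least $(\gamma-a)t_B\ge\nu t_B$. ∎

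**Optimal Redistribution Fraction.** Suitable parameters match the upper bounds of Section 4.

**Theorem 5.** *Let $0\le\nu\le\gamma$, and let $W$ and $A$ be as in (1). Both choices below satisfy (4).*

*(a) Take $\ell=\min\{k+1,n-k-1\}$, $D=k+1$ and $\beta=W/\ell$. The rebates in every block with more than $k$ bids total exactly $Wt_B$. Hence $e_{\mathsf{wc}}=W/k$.*

*(b) If $\nu<\gamma$, take $\ell=n-k-1$, $\beta=A/\ell$ and $D=\max\{k+1,\ell,A/(\gamma-\nu)\}$. Then $e_{\mathsf{avg}}(F,m)\to A/k$ for every thin-tailed $F$. If also $\gamma(n-k-1)\le k-\nu$, the same mechanism has $e_{\mathsf{wc}}=W/k$.*

Taking $\nu=0$ in Theorems 1 and 5(a) gives the formula in the abstract. It also shows that an admissible TFRM whose payments always sum to zero exists if and only if $\gamma\min\{k+1,n-k-1\}\ge k$.

**Example 1.** Let $k=1$, $n=4$, $\gamma=1/2$ and $\nu=0$. Theorem 5(a) gives $\ell=D=2$ and $\beta=1/2$. For bids $(10,8,6,6,3)$, the floor is $\theta=3$. The block contains $10$, $8$ and one of the two bids of $6$, chosen uniformly. Then $\rho=2.5$. The winner pays $5.5$, the price-setter receives $2.5$, and the lottery bid receives $3$. The net fee is zero, whereas VCG charges $8$.

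### 5.1 F-TFRM: Effect of Miner Manipulation

A miner who is indifferent might still divert rebates to itself. Any slack in the parameters removes this possibility.

**Claim 5.** *Suppose (4) holds with $\beta<\gamma$ and $a+\nu<\gamma$. Then any block that gives a positive rebate to one of the miner's fakes is strictly worse for the miner than honest behavior.*

For $\nu<\gamma$, apply Theorem 5(a) with some $\gamma'\in[\nu,\gamma)$ in place of $\gamma$. In every best response of the miner, all rebates then go to real users. The returned fraction tends to $W/k$ as $\gamma'\to\gamma$.

This guarantee differs from the resilient index $k/n$ of [4]. That index counts rebates to confirmed users, needs no future cost, and covers even manipulations that hurt the miner. Ours counts rebates to all real users and covers the miner's best responses. Counting unconfirmed users is unavoidable here: the proof of Theorem 1 shows that rebates to confirmed users vanish on some crowded mempools.

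## 6 Beyond Allocative Efficiency

For small $\gamma$, AE leaves users little. On $k+1$ equal bids, the proof of Theorem 1 shows that they keep at most a $\gamma(k+1)/k$ share of $\mathrm{OPT}$. We now drop AE and define
$$\sigma^*=\sup_{\text{admissible TFMs}}\ \inf_{\mathbf b:\,\mathrm{OPT}(\mathbf b)>0}\frac{\sum_iU_i(\mathbf b)}{\mathrm{OPT}(\mathbf b)}.$$

**Theorem 6.** *Let $0<\gamma\le1/e$ and $L=\ln(1/\gamma)$. Then*
$$L-\ln L-2\ \le\ \frac1{\sigma^*}\ \le\ L-\ln L+6.$$
*The mechanism giving the right-hand inequality uses $k+1$ slots, pays no user, and burns all fees.*

*Proof Sketch.* On $m$ i.i.d. exponential values, Claims 1 and 2 bound total expected utility by $k+\gamma m$. The expected optimum is at least $k\ln(m/k)$. Taking $m\approx k/(\gamma L)$ gives the left inequality.

For the right inequality, we use lotteries in the style of [7], restricted to the highest $O(k/(\gamma L))$ bids. They recover a share of the value above the last such bid. To recover a share of the value below it, we sometimes confirm transactions for free, with probabilities that rise slowly above a floor. Appendix C gives the full proof. ∎

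Thus a positive future cost replaces the logarithm of the number of users in [7] by a logarithm of $1/\gamma$.

## 7 Conclusion

Future costs make fee redistribution compatible with efficiency, individual rationality, and incentive compatibility for all users and the miner. Within this model, we determined the optimal worst-case index, its trade-off with miner revenue, and the limiting average-case index for thin-tailed values. Non-linear rebates and trusted on-chain randomness cannot improve these values.

**Future Work.** We do not address miner-user collusion. The miner is indifferent among the outcomes of the inclusion lottery, so side payments could influence it. We also treat $\gamma$ as given. A multi-block model should derive it, and should account for users who collect rebates while waiting. Transactions of different sizes and the additive constant in Theorem 6 remain open.

## A Proofs for Results from Section 4

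### A.1 Proof of Claim 1

Let the miner run the honest inclusion rule. Whenever bid $i$ is selected, it creates a fake of amount $b_i$ and puts it in $i$'s place. The on-chain rules see the same block, so the miner's expected revenue is unchanged. The fake contributes $-p_i-\gamma b_iy_i$ in expectation, and MIC says this is at most $0$. Consequently $U_i\le b_ix_i+\gamma b_iy_i\le b_i$. ∎

### A.2 Proof of Claim 2

We use the two-sided comparison of Myerson [11], with the future cost added. A user with value $w$ may bid $v$, so $U_i(w)\ge wx_i(v)-p_i(v)\ge U_i(v)$. A user with value $v$ may bid $w$, so
$$U_i(v)\ge U_i(w)-(w-v)x_i(w)-\gamma(w-v)(1-x_i(w)).$$
Rearranging gives the claim. ∎

### A.3 Proof of Theorem 1

*The budget.* By IR, $R\le kt-\mu\le(k-\nu)t$.

*A nearly empty mempool.* Suppose the mempool consists of $k$ bids of $1$. By AE and IR, any of these users could bid $\varepsilon>0$, be confirmed, and pay at most $\varepsilon$. UIC therefore gives $p_j\le0$ for each of them. By IR, the honest miner earns $0$.

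Now fix $i\in\{1,\dots,k+1\}$ and $w\in(0,1)$. Let $\mathbf b^w$ have $w$ in position $i$ and $1$ in the other $k$ positions. The miner can create a fake of amount $w$ and run the honest rule on $\mathbf b^w$. By AE the fake is never confirmed, so the miner's utility is at least $\nu w+U_i(\mathbf b^w)-\gamma w$. MIC and (2) give
$$0\le U_i(\mathbf b^w)\le(\gamma-\nu)w.$$
In particular, $\nu\le\gamma$. Let $w\to1$ and use the continuity from Claim 2. On $k+1$ bids of $1$, we get $r_i=U_i\le\gamma-\nu$ for every $i$. Hence $R/t\le(\gamma-\nu)(k+1)$ on this profile.

*A crowded mempool.* Take $m>n$. For $S\subseteq\{1,\dots,m\}$, let $\mathbf b^S$ equal $1+1/m$ on $S$ and $1$ elsewhere. If $|S|=k+1$, then $t=1+1/m$ and $r_i=U_i$ for all $i$. Users outside $S$ are never confirmed, and at most $n-k-1$ of them are included. Claim 1 gives
$$\sum_{i\notin S}r_i(\mathbf b^S)\le\gamma(n-k-1).$$

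Choose $S$ uniformly among sets of size $k+1$, and choose $i$ uniformly in $S$. Given $K=S\setminus\{i\}$, the user $i$ is uniform outside $K$. By (2), $\sum_{j\notin K}U_j(\mathbf b^K)\le2k$. Claim 2 therefore yields
$$\mathbb E\,U_i(\mathbf b^S)\le\frac1m+\mathbb E\,U_i(\mathbf b^K)\le\frac1m+\frac{2k}{m-k}.$$
So some $S$ of size $k+1$ satisfies
$$R(\mathbf b^S)\le\gamma(n-k-1)+(k+1)\Big(\frac1m+\frac{2k}{m-k}\Big).$$
Since $t\ge1$, letting $m\to\infty$ gives $k\,e_{\mathsf{wc}}\le\gamma(n-k-1)$.

If the price-setting bid may be omitted, AE still puts $k$ members of $S$ in the block. At most $n-k$ users outside $S$ are then included, and the rest of the proof is unchanged. ∎

### A.4 Proof of Theorem 2

The bound $R/t\le k-\nu$ holds pointwise. Bids are almost surely distinct, so Claim 1 bounds the total rebate outside the top $k+1$ by $\gamma(n-k-1)t$. It remains to bound the rebates of the top $k+1$.

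Fix an integer $q\ge1$ and take $m>q^2$. Write $b_i=Q(u_i)$, and define
$$w=Q(q^2/m),\qquad h_i=U_i(w,\mathbf b_{-i}),\qquad S(c)=\sum_ih_i\,\mathbf 1[u_i\le c/m].$$
Since $h_i$ is independent of $u_i$, we have $\mathbb E S(q)=\mathbb E S(q^2)/q$.

If $u_i\le q^2/m$, then $b_i\ge w$, so $h_i\le U_i(\mathbf b)$ by Claim 2. Thus (2) gives $S(q^2)\le kb_{(1)}$. Claim 1 also gives $S(q^2)\le wN$, where $N\sim\mathrm{Bin}(m,q^2/m)$ counts these users. For any $\varepsilon>0$,
$$S(q^2)/w\le k(1+\varepsilon)+N\,\mathbf 1[b_{(1)}>(1+\varepsilon)w].$$
The second moment of $N$ is bounded in $m$. By (3) and Cauchy–Schwarz, the last term has expectation tending to $0$. Therefore
$$\limsup_{m\to\infty}\mathbb E S(q)/w\le k/q.$$

Let $G$ be the event that at least $k+1$ users have $u_i\le q/m$ and that $b_{(1)}\le(1+1/q)w$. By (3), $\limsup_m\Pr[G^c]\le\Pr[\mathrm{Poisson}(q)\le k]$.

On $G$ we have $t\ge w$. Each of the top $k+1$ users has $u_i\le q/m$ and, by Claim 2, $r_i\le U_i(\mathbf b)\le h_i+w/q$. Hence, on $G$,
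$$R/t\le\gamma(n-k-1)+S(q)/w+(k+1)/q.$$
Using $R/t\le k$ outside $G$, we obtain
$$\limsup_{m\to\infty}\mathbb E[R/t]\le\gamma(n-k-1)+\frac{2k+1}{q}+k\Pr[\mathrm{Poisson}(q)\le k].$$
All these estimates are uniform over the choice of mechanism. Let $q\to\infty$. ∎

### A.5 Proof of Theorem 3

We use Ramsey's theorem [15] in the following form. If the $n$-element subsets of an infinite set are colored with two colors, then some $(n+1)$-element set has all its $n$-element subsets of one color.

Fix $\eta>0$. Color an $n$-element set $X\subset(1,1+\eta)$ red if a user bidding $1$ against the bids $X$ has positive truthful utility, and blue otherwise. Anonymity makes this well defined. Take an $(n+1)$-element set given by Ramsey's theorem as the mempool.

If its $n$-element subsets are red, Claim 2 gives all $n+1$ users positive utility. This is impossible, because the deterministic inclusion rule excludes at least one of them. So the subsets are blue, and Claim 2 gives $U_i\le\eta$ for every $i$. Hence $R\le(n+1)\eta$, while $t\ge1$. Let $\eta\to0$. ∎

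## B Proofs for Results from Section 5

### B.1 Proof of Claim 3

The function
$$G_{\mathbf b}(z)=\sum_{j>k+1}(b_{(j)}-z)^+-Dz$$
is continuous and strictly decreasing, with $G_{\mathbf b}(0)\ge0\ge G_{\mathbf b}(t)$. It therefore has a unique root $\theta\in[0,t]$.

Adding or raising a bid lowers no order statistic, so it does not lower the root. If $\mathbf b'$ raises one bid by $\delta$, every order statistic rises by at most $\delta$. Then $G_{\mathbf b'}(\theta+\delta)\le G_{\mathbf b}(\theta)=0$, so the root rises by at most $\delta$.

We have $\pi_j\le\ell/D\le1$. If $\theta=0$, all bids after rank $k+1$ are zero, and so are all $\pi_j$. If $\theta>0$, then
$$\sum_j\pi_j\le\frac{\ell}{D}\sum_{j>k+1}\frac{(b_{(j)}-\theta)^+}{\theta}=\ell.$$
In both cases, (5) gives $\mathbb E[T]=\sum_j\pi_jb_{(j)}=(\ell/D)\,D\theta=\ell\theta$. ∎

### B.2 Proof of Claim 4

If $m\le k$, then $t=\theta=0$ and there are no transfers. Otherwise $t_B=t$, and Claim 3 gives $\mathbb E[\rho]=a(t-\theta)$. This proves the formulas for the top $k+1$ bids. A bid of rank $j>k+1$ receives $\pi_j\beta b_{(j)}=a(b_{(j)}-\theta)^+$ in expectation. By (5), these amounts total $aD\theta=\beta\ell\theta$. ∎

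### B.3 Proof of Theorem 4

By construction, F-TFRM is a TFRM with miner rate $\nu$.

*IR.* Blocks with at most $k$ bids have no transfers. In any other block, $0\le T\le\ell t_B$, so $0\le\rho\le at_B$. Thus confirmed bids pay at most their amounts, and unconfirmed bids pay at most $0$. Since $D\ge k+1$, the rebates total
$$(k+1)\rho+\beta T\le\beta(\ell t_B-T)+\beta T=\beta\ell t_B.\tag{7}$$
Net payments are therefore at least $(k-\beta\ell)t_B\ge\nu t_B$.

*MIC.* The honest miner earns $\nu t(\mathbf b)\ge0$. A block with at most $k$ bids gives it at most $0$. In any other block, its fakes contribute as follows.

- A confirmed fake contributes $\rho-t_B\le(a-\gamma)t_B$.
- A price-setting fake contributes $\rho-\gamma t_B\le(a-\gamma)t_B$.
- A lottery fake of amount $z$ contributes $(\beta-\gamma)z$.
- An ignored or excluded fake of amount $z$ contributes $-\gamma z$.

All these contributions are non-positive. If a fake is among the block's top $k+1$ bids, the miner's utility is at most $(\nu+a-\gamma)t_B\le0$. Otherwise those bids are all real, so $t_B\le t(\mathbf b)$ and the utility is at most $\nu t(\mathbf b)$. Randomizing over blocks cannot do better.

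*UIC.* Fix the other users' bids. Let $\tau$ be the $k$-th highest of them, or $0$ if there are fewer than $k$. Let $\Theta(w)$ be the floor when our user bids $w$ and adds no fakes, and put
$$\varphi(w)=(w-\Theta(w))^+.$$
By Claim 3, $\varphi$ is nondecreasing and $1$-Lipschitz. For $w\ge\tau$, the order statistics from rank $k+1$ onward do not depend on $w$. In that range, $t=\tau$ and $\Theta(w)=\Theta(\tau)\le\tau$.

By Claim 4, a truthful user with value $v$ obtains
$$V(v)=(v-\tau)^++a\varphi(\min\{v,\tau\}),$$
however a tie at $v=\tau$ is broken. Since $a\le1$ and $\varphi$ is $1$-Lipschitz,
$$V(v)\ge v-\tau+a\varphi(\tau)\qquad\text{and}\qquad V(v)\ge a\varphi(v).\tag{8}$$

Now let the user bid $w$ and add any fakes. Let $t'$ and $\theta'$ be the resulting price and floor. Claim 3 gives $\theta'\ge\Theta(w)$. By Claim 4, a confirmed fake has a non-negative expected payment. An unconfirmed fake $z$ contributes $a(z-\theta')^+-\gamma z\le0$. So it suffices to bound the contribution of the real transaction.

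If it is confirmed, then $w\ge\tau$, $t'\ge\tau$ and $\theta'\ge\Theta(\tau)$. Its contribution is
$$v-(1-a)t'-a\theta'\le v-\tau+a\varphi(\tau).$$
If it is not confirmed, its contribution is
$$a(w-\theta')^+-\gamma(w-v)^+\le a\varphi(w)-\gamma(w-v)^+\le a\varphi(v).$$
The last step uses monotonicity when $w\le v$, and the Lipschitz bound with $a\le\gamma$ when $w>v$. By (8), neither contribution exceeds $V(v)$. ∎

### B.4 Proof of Theorem 5

(a) We have $W\le\gamma\min\{k+1,n-k-1\}=\gamma\ell$, so $\beta\le\gamma$. Also $a=W/(k+1)\le\gamma-\nu$ and $\beta\ell=W\le k-\nu$. Thus (4) holds. Since $D=k+1$, inequality (7) is an equality, and the rebates total $Wt_B$.

(b) Here $\beta\le\gamma$, $a=A/D\le\gamma-\nu$ and $\beta\ell=A\le k-\nu$, so (4) holds. By (6) and (7),
$$A\theta\le R\le At.$$
For any fixed $j$, equation (5) gives $D\theta\ge j(b_{(k+1+j)}-\theta)$. Hence
$$\frac{\theta}{t}\ge\frac{j}{j+D}\cdot\frac{b_{(k+1+j)}}{b_{(k+1)}}.$$
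By (3), the last ratio tends to $1$ in probability. Since $j$ is arbitrary and $\theta\le t$, we get $\mathbb E[\theta/t]\to1$. Therefore $e_{\mathsf{avg}}\to A/k$.

If $\gamma\ell\le k-\nu$, then $A=\gamma\ell$ and $D=\max\{k+1,A/(\gamma-\nu)\}$. Since $\beta\ell=aD\ge a(k+1)$, equation (6) gives
$$R/t\ge a(k+1)=\min\{A,(\gamma-\nu)(k+1)\}=W.$$
Theorem 1 gives the matching upper bound on $e_{\mathsf{wc}}$. ∎

### B.5 Proof of Claim 5

A positive rebate requires $t_B>0$. Use the list of contributions in B.3. If a fake is among the top $k+1$ bids, the miner's utility is at most $(\nu+a-\gamma)t_B<0$. Otherwise the rebate goes to a lottery fake $z>0$, and the utility is at most $\nu t(\mathbf b)-(\gamma-\beta)z$. Both are less than the honest utility $\nu t(\mathbf b)$. ∎

## C Proof of Theorem 6

Let $H_j$ be the $j$-th harmonic number. For integers $M\ge1$, comparison with integrals gives
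$$\ln M\le1+H_{kM}-H_k\le1+\ln M.\tag{9}$$
Since $L\ge1$, we also have $\gamma L\le1/e$ and $L-\ln L\ge L/2$.

### C.1 The Impossibility Bound

Take any admissible TFM. Let $M=\lceil1/(\gamma L)\rceil$, and draw $m=kM$ independent exponential values with mean $1$.

Fix $\mathbf b_{-i}$. By Claim 1 and (2), $U_i(0)=0$. By Claim 2, $U_i$ is Lipschitz and $U_i'(v)\le\gamma+x_i(v)$ almost everywhere. Integration by parts gives
$$\int_0^\infty U_i(v)e^{-v}\,dv=\int_0^\infty U_i'(v)e^{-v}\,dv\le\gamma+\int_0^\infty x_i(v)e^{-v}\,dv.$$
Averaging over $\mathbf b_{-i}$ and summing over users gives $\mathbb E\sum_iU_i\le\gamma m+k$.

For exponential values, $\mathbb E\,b_{(j)}=H_m-H_{j-1}$. Hence $\mathbb E\,\mathrm{OPT}=k(1+H_m-H_k)\ge k\ln M$ by (9). Since $\gamma M\le1/L+\gamma\le2/L$,
$$\frac1{\sigma^*}\ge\frac{\ln M}{1+\gamma M}\ge\frac{L-\ln L}{1+2/L}\ge L-\ln L-2.$$

### C.2 The Construction

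Now put
$$M=\lceil16/(\gamma L)\rceil,\qquad J=kM,\qquad g=2/M,\qquad Z=3+H_J-H_k.$$
By (9) and $M\le17/(\gamma L)$,
$$\max\{4,L/2\}\le Z\le L-\ln L+6.$$

The on-chain rules confirm the block's $k$ highest bids, or all bids if there are fewer, breaking ties by position. Each confirmed bid pays the block's $(k+1)$-st bid, or $0$ if there is none. All payments are burned. These rules are IR. They also ensure MIC, because the miner receives nothing and no bid is ever paid.

The miner randomly chooses one of the following inclusion rules, and lists the block in sorted order.

- *Rule $j$, for $k\le j\le J$.* Sort the mempool and choose $k$ of the ranks $1,\dots,j$ uniformly. Include the bids at those ranks and at rank $j+1$, omitting ranks larger than $m$. This rule has probability $q_j=1/((j+1)Z)$ for $j<J$, and $q_J=1/Z$.
- *The free rule, with probability $2/Z$.* Put $f_i(\xi)=g(1-\xi/b_i)^+$, with $f_i=0$ for a zero bid. Take the least $\xi\ge0$ with $\sum_if_i(\xi)\le k$. By systematic sampling, include at most $k$ bids with these probabilities. They are confirmed for free.

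The probabilities of these rules sum to $1$. Telescoping gives
$$\sum_{j=i}^J\frac{q_j}{j}=\frac1{iZ}\qquad(k\le i\le J).\tag{10}$$

*UIC.* Let a user with value $v$ bid $w$ and add any fakes. The fakes contribute non-positive utility. We first bound the real transaction's gain under each rule, ignoring its future cost.

Under rule $j$, let $\tau_j$ be the $j$-th highest bid of the other users. Truthful bidding yields $(k/j)(v-\tau_j)^+$. After any deviation, the real transaction is confirmed with probability at most $k/j$, at a price of at least $\tau_j$. So there is no gain.

Under the free rule, adding or raising bids cannot lower $\xi$. Fakes therefore cannot raise the real transaction's probability, and we may ignore them. Let $\xi$ be the threshold under truthful bidding.

- Suppose $w<v$. If $\xi=0$, the truthful probability is already the maximum $g$. If $\xi>0$, the truthful probabilities sum to $k$. Underbidding weakly lowers the threshold and weakly raises everyone else's probability, so it cannot raise the user's own.
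- Suppose $w>v$. The user's expected value is at most
$$vg(1-\xi/w)^+\le g(w-\xi)^+\le g(v-\xi)^++g(w-v).$$
Its truthful expected value is $g(v-\xi)^+$, so it gains at most $g(w-v)$.

Since $ZM\ge8/\gamma$, the total gain before future costs is at most
$$\frac{2g}{Z}(w-v)^+=\frac{4}{ZM}(w-v)^+\le\frac\gamma2(w-v)^+.$$
By (10), any bid is confirmed with total probability at most $(1+2g)/Z\le1/2$. The expected future cost is therefore at least $\frac\gamma2(w-v)^+$. This proves UIC.

*User utility.* Let $s=b_{(J+1)}$ and $N(y)=|\{i:b_i>y\}|$. Rule $j$ gives total expected utility
$$\frac kj\sum_{i\le j}\big(b_{(i)}-b_{(j+1)}\big)=\frac kj\int_0^\infty N(y)\,\mathbf 1[N(y)\le j]\,dy.$$
We have $N(y)\le J$ exactly when $y\ge s$. By (10), rules $k,\dots,J$ together contribute
$$\int_s^\infty\frac{kN(y)}{Z\max\{N(y),k\}}\,dy=\frac1Z\int_s^\infty\min\{N(y),k\}\,dy=\frac{\mathrm{OPT}-ks}{Z}.$$

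If $s=0$, this already equals $\mathrm{OPT}/Z$. If $s>0$, then $\sum_if_i(s/2)\ge(J+1)g/2>k$, so $\xi>s/2$. The free rule then confirms $k$ bids in expectation, all larger than $s/2$. It contributes at least $(2/Z)(ks/2)=ks/Z$.

In both cases $\sum_iU_i\ge\mathrm{OPT}/Z$. Hence $1/\sigma^*\le Z\le L-\ln L+6$. ∎
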